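# The Price of Monotone Booking Control without Subconcavity in Static and Dynamic Seat Allocation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Booking limits and switching curves are monotone controls: additional reservations never make the seller more willing to sell. It has been proposed that such controls are optimal for substitutable flights whenever the terminal value function is componentwise concave and submodular. We show that they are not, and we determine their worst-case loss under this assumption when demand is independent across periods. For two flights and a nonincreasing terminal function of this kind, subconcavity is necessary for a monotone control to be optimal for all fares and demands. In static models with $m$ flights, the worst-case ratio of the optimal expected profit to that of the best monotone control is exactly $m$. In dynamic models with $\tau$ periods and arbitrarily many flights, it is $(1+o(1))\ln\tau/\ln\ln\tau$. Here, a monotone control may depend on the full list of reservations on hand. Both lower bounds therefore apply to switching curves in particular, while the dynamic upper bound uses the larger class.

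## 1. Introduction and literature review

An airline that sells flexible products must decide which requests to accept and on which flight to book them (Gallego and Phillips, 2004). Such decisions are usually implemented through booking limits that tighten as reservations accumulate. For a single leg, these controls are optimal whether demand arrives in batches (static models) or one request at a time (dynamic models); see Lautenbacher and Stidham (1999).

For two flights and dynamic demand, Chen *et al.* (2010) proved that monotone switching curves are optimal. Their analysis propagates concavity, submodularity, and subconcavity through the Bellman equations. Morton (2006) and Zhuang and Li (2010) provide general frameworks for such arguments.

Sayah and Irnich (2013) extended the analysis to static demand and asserted that subconcavity can be dropped. According to their Remark 1 and their conclusions, any concave and submodular boundary condition suffices. Their own boundary condition is separable and has all three properties, so it is not at issue here. The abstract of the journal version (Sayah and Irnich, 2019) again lists all three properties.

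The weaker assumption is attractive because it covers flights that are coupled at departure. Overbooking costs with substitution are concave and submodular (Karaesmen and van Ryzin, 2004). Joint capacity restrictions, such as those arising when aircraft are assigned after sales close, can also be written in this form. We therefore ask how much monotone controls can lose under this assumption alone.

The closest quantitative results concern online selection of $n$ items under a downward-closed constraint, compared with a clairvoyant. Rubinstein (2016) proved an upper bound of $O(\log^2 n)$ on that ratio and, following Babaioff *et al.* (2007), a lower bound of $\Omega(\log n/\log\log n)$. Rubinstein and Singla (2026) raised the lower bound to $\Omega((\log n/\log\log n)^2)$; see Zhang (2026) for tight bounds.

Our benchmark is instead the optimal online policy, as in Papadimitriou *et al.* (2021). The lower bounds just cited hold for all online policies, so they do not separate monotone controls from optimal ones. Conversely, our dynamic upper bound is smaller than the lower bound of Rubinstein and Singla, so no comparison with a clairvoyant can yield it.

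The control that we construct accepts greedily within a downward-closed family. Such rules are known as coordinate-convex policies (Ross and Tsang, 1989) and as greedy contention resolution schemes (Feldman *et al.*, 2016). Our way of adding realized revenue to the expected value of open offers resembles the threshold argument of Samuel-Cahn (1984).

We make three contributions for concave and submodular boundary conditions. First, for two flights, every nonincreasing boundary condition that violates subconcavity makes monotone controls suboptimal for some fares and demands. Second, the worst-case loss factor in static models equals the number of flights. Third, and mainly, we find the worst-case loss factor in dynamic models with arbitrarily many flights, including its leading constant. The upper bound in this last result allows the control to depend on the list of reservations, and not only on their number per flight.

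Section 2 states the model, and Section 3 treats the necessity of subconcavity. Section 4 contains the worst-case examples, Section 5 proves the matching dynamic upper bound, and Section 6 concludes.

## 2. Problem formulation

We use the omnibus model of Sayah and Irnich (2013), but number the periods forward as $t=1,\dots,\tau$. There are $m$ flights and finitely many products. Product $j$ can be booked on any flight $i\in\mathcal I_j$ and then earns $r_j^i>0$. It is *specific* if $|\mathcal I_j|=1$ and *flexible* otherwise.

In each period, a bounded random number $d$ of requests for one product arrives, independently across periods. An instance is *static* if each product has a period of its own. It is *dynamic* if always $d\le1$, and then $p_{jt}$ denotes the probability of a request for $j$ in period $t$.

The *booking level* $x\in\mathbb Z_{\ge0}^m$ counts the reservations on each flight. The *profit* is the revenue plus a terminal value $G(x)$. The value functions are $V_{\tau+1}=G$ and

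$$V_t(x)=\mathbb E\max_y\Big\{\sum_{i}r_j^iy_i+V_{t+1}(x+y)\Big\},$$

where $y\in\mathbb Z^m_{\ge0}$ is supported on $\mathcal I_j$ and $\sum_i y_i\le d$. Let $\mathrm{OPT}=V_1(0)$, and write $\Delta_if(x)=f(x)-f(x+e_i)$.

**Definition 1.** A function $f$ is *concave* if $\Delta_i\Delta_if\le0$ for all $i$. It is *submodular* if $\Delta_i\Delta_kf\le0$ for all $i\ne k$, and *subconcave* if $\Delta_i\Delta_if\le\Delta_i\Delta_kf$ for all $i\ne k$.

**Throughout, $G$ is concave and submodular with $G(0)=0$.** Hence the *net fare*

$$\rho_j^i(x)=r_j^i-\Delta_iG(x)$$

is nonincreasing in $x$. The profit equals the sum of the net fares of the successive reservations.

A *booking* is a triple $(t,j,i)$ with $i\in\mathcal I_j$. The *record* $R$ is the multiset of bookings made so far.

**Definition 2.** A policy is *monotone* if it accepts $\min\{d,\ell_{jt}(R)\}$ of $d$ requests for product $j$ in period $t$, where $\ell_{jt}(R)\in\mathbb Z_{\ge0}\cup\{\infty\}$ is nonincreasing in $R$ under inclusion. Accepted requests may be assigned in any way. A monotone policy is *level-based* if $\ell_{jt}$ is a nonincreasing function of the booking level. The largest expected profit of a monotone policy is denoted by $\mathrm{MON}$.

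The policies based on monotone switching curves in Theorems 1 and 2 of Sayah and Irnich (2013) are level-based.

Our examples use joint capacity restrictions, which the next lemma makes available.

**Lemma 1.** *Let $D\subset\mathbb Z_{\ge0}^m$ be finite, nonempty, and downward closed, and let $\bar r>0$. There is a nonincreasing, concave, and submodular $G$ with $G=0$ on $D$ and $G\le-\bar r$ outside $D$.*

*Proof.* Put $G(x)=-\bar r\sum_a\prod_i\binom{x_i}{a_i}$, where $a$ ranges over the minimal points outside $D$. Each product is at least one if $x\ge a$ and is zero otherwise. By Pascal's rule, its increment in any coordinate is nonnegative and nondecreasing in $x$. □

We say that an instance has *feasible region* $D$ if it uses this $G$ with $\bar r$ larger than any attainable revenue. Leaving $D$ then results in a negative profit.

## 3. Necessity of subconcavity

**Theorem 1.** *Let $m=2$ and let $G$ be nonincreasing, concave, and submodular. The following are equivalent:*

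*(i) $G$ is subconcave.*

*(ii) In every dynamic instance with terminal function $G$, all $V_t$ are concave and submodular.*

*(iii) In every dynamic instance with terminal function $G$, $\mathrm{MON}=\mathrm{OPT}$.*

*If (i) fails, then (ii) and (iii) fail in an instance that is both static and dynamic and has only specific products.*

*Proof.* For two flights, the three properties of Definition 1 pass jointly from $V_{t+1}$ to $V_t$ (Chen *et al.*, 2010; Sayah and Irnich, 2013, Lemmata 1–3). Thus (i) implies (ii).

It is optimal to accept exactly when $\max_{i\in\mathcal I_j}\{r_j^i-\Delta_iV_{t+1}(x)\}>0$. Under (ii), this expression is nonincreasing in $x$, which gives (iii).

Now suppose that (i) fails, say $\Delta_1\Delta_1G(x)>\Delta_1\Delta_2G(x)$. Then $\Delta_1\Delta_2G(x)<0$, so

$$r:=\Delta_2G(x+e_1)>\Delta_2G(x)\ge0.$$

Let a request for flight 2 at fare $r$ arrive surely in the last period. Then $V_\tau(y)=G(y)+(r-\Delta_2G(y))^+$. The second term equals $-\Delta_1\Delta_2G(x)$ at $y=x$, and it vanishes at $x+e_1$ and $x+2e_1$. Therefore

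$$\Delta_1\Delta_1V_\tau(x)=\Delta_1\Delta_1G(x)-\Delta_1\Delta_2G(x)>0.$$

So $V_\tau$ is not concave, and we can choose $r'$ with

$$\Delta_1V_\tau(x)>r'>\Delta_1V_\tau(x+e_1)=\Delta_1G(x+e_1)\ge0.$$

Let a request for flight 1 at fare $r'$ arrive surely in period $\tau-1$. The unique optimal decision is to reject it at $x$ and to accept it at $x+e_1$.

In earlier periods, let $x_1$ requests for flight 1 and $x_2$ requests for flight 2 arrive surely. Let one further request for flight 1 arrive with probability $1/2$. Give these requests fares so large that every optimal policy accepts them. Period $\tau-1$ then starts with one of two nested records, and an optimal policy accepts only at the larger one. It is not monotone. □

**Example 1.** Suppose that the passengers of two flights show up independently with probabilities $q_1,q_2>0$ and can be rebooked freely onto $c\ge1$ seats in total. If $N_x$ passengers show up, the terminal value is $G(x)=-\bar r\,\mathbb E(N_x-c)^+$. Then

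$$\Delta_i\Delta_kG(x)=-\bar r\,q_iq_k\Pr(N_x=c-1).$$

This function is concave and submodular, but it is subconcave only if $q_1=q_2$. By Theorem 1, any difference in show-up rates makes monotone policies suboptimal for some fares and demands.

**Example 2.** Only one of two flights can be operated. Flight 1 has two seats and flight 2 has one. Three requests arrive in this order:

1. one for flight 1 at fare 2, with probability $1/2$;
2. one for flight 1 at fare 1, surely;
3. one for flight 2 at fare 2, surely.

The optimal policy accepts the second request only after the first and earns $5/2$. A monotone policy that rejects the second request at the empty record always rejects it and earns at most 2. One that accepts it there earns at most $(3+1)/2=2$.

## 4. Worst-case instances for monotone policies

### 4.1. Static demand

In the worst case, the best monotone policy does no better than closing all flights but one.

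**Theorem 2.** *Every instance with $m$ flights has a level-based policy that earns at least $\mathrm{OPT}/m$. For every $m$, there are static instances with one period and one product in which $\mathrm{OPT}/\mathrm{MON}$ is arbitrarily close to $m$.*

*Proof.* Let $\mathrm{OPT}_i$ be the optimal profit when only flight $i$ is used. Submodularity gives $G(x)\le\sum_iG(x_ie_i)$. The bookings that an optimal policy makes on flight $i$ form a nonanticipating policy for the $i$th single-flight problem. Hence $\mathrm{OPT}\le\sum_i\mathrm{OPT}_i$.

A single-flight problem with a concave terminal function has an optimal policy with limits of the form $(S_{jt}-x_i)^+$, where $S_{jt}\le\infty$ (Lautenbacher and Stidham, 1999). This proves the first claim.

For the second claim, fix an integer $N\ge2$. Flight $i$ has capacity $c_i=N^{2i}$. The feasible region consists of the levels that use at most one flight and respect its capacity. The only product can use every flight and earns $N^{-i}$ on flight $i$. For $h=1,\dots,m$, demand equals $c_h+1$ with probability $N^{-h}$, and it is zero otherwise.

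Filling flight $h$ when demand is $c_h+1$ earns $N^h$. Thus $\mathrm{OPT}\ge m$.

A monotone policy has a single limit $\ell$. Consider what demand $c_h+1$ contributes to its expected profit when the accepted customers are placed feasibly on flight $i$.

- If $i<h$, the contribution is at most $N^{-h}N^i\le1/N$.
- If $i>h$, it is at most $N^{-h}(c_h+1)N^{-i}\le2/N$.
- If $i=h$, feasibility requires $\ell\le c_h$, and the contribution is $\ell/c_h$.

Infeasible assignments contribute negatively. Therefore

$$\mathrm{MON}\le\frac{2m}N+\max_\ell\sum_{h:\,c_h\ge\ell}\frac{\ell}{c_h}\le\frac{2m}N+\frac1{1-N^{-2}},$$

which tends to 1 as $N\to\infty$. □

For two flights, half of the optimal profit can thus be lost. Since the example has only one period, this failure is separate from the failure of propagation in Theorem 1.

### 4.2. Dynamic demand

We now nest the conflict of Example 2 many times. Fix an integer $H\ge3$ and put

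$$p=\frac1{H\ln H},\qquad B=\lceil2H\ln^2H\rceil.$$

Take the complete $B$-ary tree with $H$ generations below the root. Each node other than the root is a flight with one seat and one specific product of fare 1. A set of reservations is feasible if its nodes lie on a common path from the root to a leaf.

Each flight has one period, in which it is requested with probability $p$. The periods follow the depth-first order: a node comes first, followed by the subtrees of its children one after another. In this instance, the booking level determines the record.

**Lemma 2.** *In this instance, $\mathrm{OPT}\ge H-1$ and $\mathrm{MON}\le1+1/\ln H$.*

*Proof.* Start at the root, accept the first requested child, move to it, and repeat. Each step fails with probability $(1-p)^B\le H^{-2}$. With probability at least $1-1/H$, this policy sells $H$ seats. Hence $\mathrm{OPT}\ge H-1$.

Now fix a monotone policy. We may assume that it never leaves the feasible region, because rejecting all infeasible bookings preserves monotonicity and does not lower the profit.

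Suppose that the period of node $v$ starts at booking level $x$. Let $n_v(x)$ be the expected number of bookings in the subtree of $v$, and let $q_v(x)$ be the probability of at least one. Give leaves height 1. We claim that, for $v$ of height $h\le H$,

$$n_v(x)\le\kappa_h\,q_v(x),\qquad\text{where }\kappa_h=1+(h-1)p.\tag{1}$$

This is clear for leaves. For $h>1$, let $n'(x)$ and $q'(x)$ be the corresponding quantities for the proper descendants of $v$, when their periods start at level $x$.

Bookings occur in the subtree of at most one child. Apply the induction hypothesis to each child, conditionally on the level at which its period starts, and sum over the children. This gives

$$n'(x)\le\kappa_{h-1}q'(x).\tag{2}$$

Moreover, $1-q'(x)=(1-p)^k$, where $k$ is the number of proper descendants whose requests would be accepted at level $x$. Monotonicity therefore implies $q'(x+e_v)\le q'(x)$.

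If $v$ is rejected at $x$, then (1) follows from (2). Otherwise $q_v(x)=p+(1-p)q'(x)$, and

$$
\begin{aligned}
n_v(x)&=p\big(1+n'(x+e_v)\big)+(1-p)n'(x)\\
&\le p+\kappa_{h-1}q'(x)\\
&\le(\kappa_{h-1}+p)\big(p+(1-p)q'(x)\big).
\end{aligned}
$$

The last inequality is affine in $q'(x)$ and holds at $0$ and at $1$. This proves (1).

The argument for (2), applied to the root, gives $\mathrm{MON}\le\kappa_H\le1+1/\ln H$. □

Let $\Gamma(\tau)$ be the supremum of $\mathrm{OPT}/\mathrm{MON}$ over all dynamic instances with $\tau$ periods and $\mathrm{OPT}>0$. The number of flights is unrestricted.

**Theorem 3.** *As $\tau\to\infty$, we have $\Gamma(\tau)\ge(1-o(1))\ln\tau/\ln\ln\tau$. The bound holds already for instances with at most $\tau$ one-seat flights, a joint feasible region, specific products, and a single fare.*

*Proof.* The tree instance has $\tau_H=B+\dots+B^H$ flights and periods, and $\ln\tau_H=(1+o(1))H\ln H$. Take the largest $H$ with $\tau_H\le\tau$ and append empty periods. Then $H=(1+o(1))\ln\tau/\ln\ln\tau$, and Lemma 2 applies. □

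## 5. A matching upper bound for dynamic models

We show that different fares, flexible products, general terminal functions, and more flights cannot raise the leading term in Theorem 3. We first define a guarantee that a monotone policy can deliver. We then charge the profit of an optimal policy to this guarantee.

Fix a dynamic instance with $\tau\ge2$, a number $\varepsilon\in(0,1)$, and an integer $b\ge2$. Put

$$L=\lceil\log_b\tau\rceil,\qquad\alpha=\varepsilon^4/b\le\varepsilon/2.$$

By appending empty periods, we assume that $\tau=b^L$.

### 5.1. Plans and their targets

An *offer set at $(t,x)$* is a set $Q$ of bookings $(s,j,i)$ with $s\ge t$ and $\rho_j^i(x)>0$. Its *mass* before period $u$ is

$$M(u)=\sum_{s=t}^{u-1}\sum_jp_{js}\max\{\rho_j^i(x):(s,j,i)\in Q\},\qquad\max\emptyset=0.$$

No summand decreases when $Q$ is enlarged or $x$ is lowered.

**Definition 3.** Set $W_{\tau+1}=0$ and proceed backward in $t$. An offer set $Q$ at $(t,x)$ is a *plan with target $w$* if the following conditions hold.

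(P1) $w-\alpha M(u)\le W_u(x)$ for all $u\in\{t+1,\dots,\tau+1\}$.

(P2) Each $(s,j,i)\in Q$ has a *release period* $u\in\{s+1,\dots,\tau+1\}$ such that

$$W_u(x+e_i)\ge\max\big\{w-\varepsilon M(u),\ \ w-\varepsilon M(s+1)-\rho_j^i(x)\big\}.$$

Let $W_t(x)$ be the largest target of a plan at $(t,x)$.

The maximum exists because there are finitely many choices of offer sets and release periods, and each imposes finitely many weak upper bounds on $w$.

The release period is the time at which the next plan starts after a booking. A monotone policy must make the offers of that next plan even if the booking did not occur. The first term in (P2) covers this case, and the second covers the case in which the booking did occur. The small coefficient $\alpha$ in (P1) forces plans to contain surplus mass, which we use in Lemma 7.

**Lemma 3.** *$W_t(x)$ is nonnegative and nonincreasing in both $t$ and $x$.*

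*Proof.* We use backward induction. The empty set is a plan at $(t,x)$ with target $W_{t+1}(x)$. If $x\le z$, then a plan at $(t,z)$ is also a plan at $(t,x)$ with the same target, since masses, net fares, and later values of $W$ can only increase. □

Write $W=W_1(0)$. For each $(t,x)$ with $t\le\tau$, fix a plan $Q(t,x)$ with target $W_t(x)$, together with its release periods. Put $Q(\tau+1,x)=\emptyset$.

**Lemma 4.** $\mathrm{MON}\ge W/(1+\varepsilon)$.

*Proof.* A *chain* is a sequence of bookings $\gamma_1,\dots,\gamma_k$, with $k\ge0$, generated as follows. Start from $(t_0,x^0)=(1,0)$. Choose $\gamma_n=(s_n,j_n,i_n)\in Q(t_{n-1},x^{n-1})$, let $t_n$ be its release period, and put $x^n=x^{n-1}+e_{i_n}$. Thus $t_{n-1}\le s_n<t_n$.

Let $\mathcal F$ be the family of all subsets of chains. At record $R$, our policy accepts product $j$ in period $t$ exactly when $R\cup\{(t,j,i)\}\in\mathcal F$ for some $i$. Among these flights, it picks one with the largest current net fare.

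The policy is monotone because $\mathcal F$ is closed under taking subsets. Every booking it makes has a positive net fare, because the current level is at most the corresponding level in a chain.

Let $\Pi$ be its profit. Let $K_t\ge0$ be the conditional expectation, given the past, of the net fare collected in period $t$. Since $\mathbb E\sum_tK_t=\mathbb E\Pi$, it suffices to show that on every sample path

$$\Pi+\varepsilon\sum_tK_t\ge W.\tag{3}$$

Choose a chain $\gamma_1,\dots,\gamma_k$ containing the final record. Write $w_n=W_{t_n}(x^n)$, and let $M_n$ be the mass of $Q(t_n,x^n)$.

Suppose that period $t\ge t_n$ starts with a record contained in $\{\gamma_1,\dots,\gamma_n\}$. Every period-$t$ booking of $Q(t_n,x^n)$ extends $\gamma_1,\dots,\gamma_n$ to a chain, so the policy permits it. Its current net fare is at least its net fare at $x^n$. Hence

$$K_t\ge M_n(t+1)-M_n(t).\tag{4}$$

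For $1\le n\le k$, consider the contribution of periods $t_{n-1},\dots,t_n-1$ to the left side of (3).

- If $\gamma_n$ was booked, then (4) applies with index $n-1$ through period $s_n$. The contribution is at least $\varepsilon M_{n-1}(s_n+1)+\rho_{j_n}^{i_n}(x^{n-1})$.
- If $\gamma_n$ was not booked, then (4) applies with index $n-1$ through period $t_n-1$. The contribution is at least $\varepsilon M_{n-1}(t_n)$.

By (P2), both quantities are at least $w_{n-1}-w_n$.

If $t_k\le\tau$, the remaining periods contribute at least $\varepsilon M_k(\tau+1)\ge w_k$, by (4) and (P1). If $t_k=\tau+1$, then $w_k=0$. Summing gives (3). □

### 5.2. Charging the optimal profit

Fix an optimal deterministic Markov policy, and let $X_t$ be its booking level at the start of period $t$. A *candidate* is a booking $\gamma=(t,j,i)$ that this policy would make at $X_t$ if $j$ were requested, and whose net fare $g(\gamma)=\rho_j^i(X_t)$ is positive. Its *weight* is $p_{jt}g(\gamma)$. Then $\mathrm{OPT}$ is at most the expected total weight of all candidates.

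For $k=0,\dots,L$, divide the horizon into consecutive *blocks of height $k$*, each with $b^k$ periods. Let $u_k(t)$ be the first period after the height-$k$ block containing $t$. For a candidate $\gamma=(t,j,i)$, define

$$\delta_k(\gamma)=W_{u_k(t)}(X_t)-W_{u_k(t)}(X_t+e_i)\ge0.$$

Note that $u_0(t)=t+1$ and $\delta_L(\gamma)=0$. We call $\gamma$ *cheap* if

$$\delta_0(\gamma)\le\alpha g(\gamma)\quad\text{and}\quad\delta_k(\gamma)\le(1-\varepsilon)g(\gamma)\ \text{ for }k=1,\dots,L.$$

Otherwise it is *costly*.

**Lemma 5.** *The expected total weight of the costly candidates is at most $\big(1/\alpha+L/(1-\varepsilon)\big)W$.*

*Proof.* For each $k$, Lemma 3 gives

$$W\ge W_{u_k(1)}(X_1)\ge W_{u_k(1)}(X_2)\ge W_{u_k(2)}(X_2)\ge W_{u_k(2)}(X_3)\ge\dots\ge0.$$

So the values $\delta_k$ of the candidates that are actually booked sum to at most $W$. The request in period $t$ is independent of $X_t$, and thus

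$$\mathbb E\sum_{\gamma=(t,j,i)}p_{jt}\,\delta_k(\gamma)\le W.$$

Every costly candidate satisfies $g(\gamma)\le\delta_0(\gamma)/\alpha+\sum_{k=1}^L\delta_k(\gamma)/(1-\varepsilon)$, which proves the claim. □

We bound the weight of the cheap candidates on each sample path separately. Fix a path and put $\omega_t=W_t(X_t)$. This sequence is nonincreasing from $\omega_1=W$ to $\omega_{\tau+1}=0$. The *drop* of a block $\{s,\dots,u-1\}$ is $\omega_s-\omega_u$.

The *scale* of a cheap candidate $\gamma=(t,j,i)$ is the number $\sigma\in\{2^n:n\in\mathbb Z\}$ with $\sigma/2<g(\gamma)\le\sigma$. Its *window* is the largest block containing $t$ that is a single period or has drop at most $\varepsilon\sigma/2$.

If the window has height $k$, write $u(\gamma)=u_k(t)$ and $\delta(\gamma)=\delta_k(\gamma)$. Then

$$\delta(\gamma)+\omega_{t+1}-\omega_{u(\gamma)}\le g(\gamma)\le\sigma.\tag{5}$$

Indeed, for $k=0$ the left side is $\delta_0(\gamma)$. For $k\ge1$, it is at most $(1-\varepsilon)g(\gamma)+\varepsilon\sigma/2$.

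A cheap candidate is *heavy* if $\delta(\gamma)>3\alpha\sigma/\varepsilon$, and *light* otherwise. A *class* consists of all cheap candidates with the same scale, the same window, and the same type, heavy or light.

Put $\theta=6\alpha/\varepsilon^2$. A cheap candidate of period $t$ is *leading* if either

- its window is the whole horizon, or
- the members of its class in periods $t$ and later have total weight at least $\theta\sigma$.

Otherwise it is *trailing*.

**Lemma 6.** *The trailing candidates have total weight at most $48\varepsilon LW$.*

*Proof.* The trailing members of a class weigh less than $\theta\sigma$ in total, as one sees by considering the earliest of them. If such members exist, their window is one of the $b$ children of a block with drop greater than $\varepsilon\sigma/2$.

For a block with drop $z$, the scales $\sigma<2z/\varepsilon$ sum to at most $4z/\varepsilon$. The drops of all blocks of heights $1,\dots,L$ sum to $LW$. There are at most two classes for each scale and window. The total weight is therefore at most

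$$2\theta b\cdot\frac{4LW}{\varepsilon}=48\varepsilon LW.\qquad\square$$

The next lemma is the main step. It shows that too much leading weight would yield a plan whose target exceeds the maximum.

**Lemma 7.** *The leading candidates have total weight at most $W/\alpha$.*

*Proof.* Let $N(u)$ be the weight of the leading candidates in periods before $u$. Suppose that $\alpha N(\tau+1)>W$.

The function $u\mapsto\omega_u+\alpha N(u)$ is then larger at $\tau+1$ than at $1$. Let $a\le\tau$ be its last minimizer. There is a number $w>\omega_a$ such that

$$w-\alpha\big(N(u)-N(a)\big)\le\omega_u\qquad\text{for all }u>a.\tag{6}$$

We construct a plan at $(a,X_a)$ with target $w$. This contradicts $W_a(X_a)=\omega_a$.

*Construction.* Call a class *active* if it has a leading member in period $a$ or later. Let $Q_0$ consist of all members of active classes in periods $a$ and later. Each active class whose window is not the whole horizon contributes weight at least $\theta\sigma$ to $Q_0$.

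For each active heavy class, choose a latest member $\gamma^*=(s,j^*,i^*)$, and put

$$z^*=X_s+e_{i^*},\qquad w^*=W_{s+1}(z^*).$$

Since $\delta(\gamma^*)>\alpha\sigma\ge\delta_0(\gamma^*)$, we have $u(\gamma^*)>s+1$. Since $\delta_L=0$, the window is not the whole horizon. We call $Q(s+1,z^*)$ the *auxiliary plan* of the class and denote its mass by $M^*$.

Let $Q$ be the union of $Q_0$ and all auxiliary plans. All booking levels involved are at least $X_a$, so $Q$ is an offer set at $(a,X_a)$. Let $M$ be its mass.

Distinct candidates have distinct pairs $(t,j)$. Thus $M(u)$ is at least the weight of the members of $Q_0$ before period $u$. For each auxiliary plan, we also have

$$M(u)\ge M(s+1)+M^*(u)\qquad\text{for }u\ge s+1.\tag{7}$$

*Condition (P1).* We have $M(u)\ge N(u)-N(a)$. By (6), $w-\alpha M(u)\le\omega_u\le W_u(X_a)$ for all $u>a$, as required. Because $\alpha\le\varepsilon/2$, we also obtain

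$$w-\varepsilon M(u)\le\omega_u-\tfrac\varepsilon2M(u)\qquad\text{for }u>a.\tag{8}$$

*Condition (P2) for $Q_0$.* Let $\gamma=(t,j,i)\in Q_0$, and take $u=u(\gamma)$ as its release period. We first show that

$$\tfrac\varepsilon2M(u)\ge\delta(\gamma).\tag{9}$$

If the window is the whole horizon, then $\delta(\gamma)=0$. Otherwise, if $\gamma$ is light, then

$$\tfrac\varepsilon2M(u)\ge\tfrac\varepsilon2\theta\sigma=3\alpha\sigma/\varepsilon\ge\delta(\gamma).$$

If $\gamma$ is heavy, apply (P1) to the auxiliary plan of its class. Since $u=u(\gamma^*)>s+1$, this gives

$$
\begin{aligned}
\alpha M^*(u)&\ge W_{s+1}(z^*)-W_u(z^*)\\
&=W_{s+1}(X_s)-W_u(X_s)+\delta(\gamma^*)-\delta_0(\gamma^*)\\
&\ge3\alpha\sigma/\varepsilon-\alpha\sigma\ \ge\ 2\alpha\sigma/\varepsilon.
\end{aligned}
$$

By (7) and (5), $\frac\varepsilon2M(u)\ge\sigma\ge\delta(\gamma)$. This proves (9).

Since $X_a\le X_t\le X_u$, Lemma 3 yields

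$$W_u(X_a+e_i)\ge W_u(X_t+e_i)=W_u(X_t)-\delta(\gamma)\ge\omega_u-\delta(\gamma).$$

By (8) and (9), the right side is at least $w-\varepsilon M(u)$. By (5) and (8), it is also at least

$$\omega_{t+1}-g(\gamma)\ge w-\varepsilon M(t+1)-\rho_j^i(X_a).$$

These are the two inequalities in (P2).

*Condition (P2) for the auxiliary plans.* All members of an active heavy class lie in periods up to $s$, so $M(s+1)\ge\theta\sigma$. By (8),

$$w-\varepsilon M(s+1)\le\omega_{s+1}-3\alpha\sigma/\varepsilon\le W_{s+1}(X_s)-\delta_0(\gamma^*)=w^*.$$

With (7), this gives $w-\varepsilon M(v)\le w^*-\varepsilon M^*(v)$ for all $v\ge s+1$. Replacing $z^*$ by $X_a\le z^*$ can only increase net fares and values of $W$. Each booking of the auxiliary plan therefore satisfies (P2) in $Q$ with its original release period.

Thus $Q$ is a plan at $(a,X_a)$ with target $w>W_a(X_a)$, a contradiction. □

**Theorem 4.** *For every dynamic instance with $\tau\ge2$ periods and a concave and submodular terminal function, every $\varepsilon\in(0,1)$, and every integer $b\ge2$,*

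$$\mathrm{OPT}\le(1+\varepsilon)\left[\Big(\frac1{1-\varepsilon}+48\varepsilon\Big)\lceil\log_b\tau\rceil+\frac{2b}{\varepsilon^4}\right]\mathrm{MON}.$$

*Consequently, for policies that are monotone in the record,*

$$\Gamma(\tau)=(1+o(1))\frac{\ln\tau}{\ln\ln\tau}.$$

*Proof.* Every candidate is costly, trailing, or leading. Adding the bounds of Lemmata 5–7 and applying Lemma 4 gives the inequality.

Now choose $b=\lceil\ln\tau/(\ln\ln\tau)^2\rceil$. Then $\lceil\log_b\tau\rceil=(1+o(1))\ln\tau/\ln\ln\tau$, and $b$ is of smaller order. Letting first $\tau\to\infty$ and then $\varepsilon\to0$ gives the upper bound on $\Gamma(\tau)$. The lower bound is Theorem 3. □

## 6. Conclusions

Concavity and submodularity of the boundary condition do not make monotone booking controls optimal. For two flights and nonincreasing boundary conditions, subconcavity is exactly the missing requirement. The two weaker properties do limit the loss. The worst-case factor is $m$ in static models with $m$ flights. In dynamic models with arbitrarily many flights, it is $(1+o(1))\ln\tau/\ln\ln\tau$ for controls that are monotone in the record.

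Three questions remain open. Our lower bounds hold for level-based policies, but the policy of Lemma 4 uses the record, so level-based policies might lose more in dynamic models. That policy is also obtained without any bound on computation time. Finally, for dynamic models with exactly two flights, Example 2 and Theorem 2 place the worst-case factor between $5/4$ and $2$, and we have not determined its value.
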